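# Tight Computational Limits for Learning Binary Relations with Many Row Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online prediction of an $n\times m$ sign matrix whose rows fall into $k$ types, a problem introduced by Goldman, Rivest and Schapire. With unlimited computation, $km+n\log k$ mistakes suffice. When types are numerous, the best polynomial-time guarantee is still the bound $km+O(n\sqrt{m\log k})$ of Goldman and Warmuth. We show that its exponent is optimal under a planted subgraph assumption, even if the entries arrive in random order. For arbitrary matrices, we give a polynomial-time learner with regret $\widetilde O(m\sqrt{nk}+nm^{3/4})$, and we show that this exponent is optimal under the bipartite planted clique conjecture. Both upper bounds extend to trade-offs between running time and accuracy. Finally, under subexponential hardness of Module-LWE, no polynomial-time learner makes $O(\log k)$ mistakes per row, even with an additive allowance polynomial in $k$ and $m$.

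## 1 Introduction

Many prediction problems consist of a large number of small, related tasks. A recommender system, for example, sees few ratings from each user. It can still predict well if users fall into types, because the ratings of one user then carry information about others. The difficulty is that the types and their members have to be identified at the same time.

*Learning binary relations* (Goldman et al., 1993) is a basic online model of this situation. Each task is a row of an unknown sign matrix with few distinct rows, and the entries must be predicted one at a time. The statistical side of the model is well understood. Each type costs one mistake per column, and each row costs a logarithmic number of mistakes for identifying its type.

The learner that achieves this takes exponential time, and the published efficient learners pay much more per row. *Voting-based* methods pay about the square root of the number of columns (Goldman & Warmuth, 1995). *Norm-based* methods pay about the number of types (Herbster et al., 2016; Liu et al., 2020). When types are numerous, only the first guarantee is nontrivial. To our knowledge, it has remained open whether its square root is necessary, and what an efficient learner can guarantee in this regime when the matrix is noisy.

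**Our main contribution is to determine the polynomial-time mistake and regret exponents in the regime of many types, under average-case hardness assumptions.** With $m$ columns, the cost per row is $m^{1/2}$ without noise and $m^{3/4}$ with arbitrary noise. With unlimited computation, the corresponding costs are $m^{o(1)}$ and $m^{1/2+o(1)}$. Our upper bounds are unconditional, and they interpolate between these rates as the running time grows.

We also give a short reduction from a standard lattice problem. It shows that the statistically optimal cost per row is out of reach of efficient learners even when they may make polynomially many mistakes per type.

## 2 Background

An adversary fixes a matrix $Y\in\{\pm1\}^{n\times m}$ and an order of its entries. In each round, the learner receives the next position $(i,c)$, predicts a sign and then observes $Y_{ic}$. We write $M$ for its expected number of mistakes.

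For $k\le n$, let $\mathcal B_k$ be the set of sign matrices with at most $k$ distinct rows. In the *noise-free* setting, $Y\in\mathcal B_k$ and we bound $M$. In the *agnostic* setting, $Y$ is arbitrary and we bound the *regret*

$$R_k=M-\min_{U\in\mathcal B_k}\big|\{(i,c):U_{ic}\ne Y_{ic}\}\big|.$$

A learner is *efficient* if it runs in randomized time $\mathrm{poly}(n,m)$. By using a clock, we may assume that it does so on every input. We write $\log$ for the logarithm to base two, and set $\operatorname{sign}(0)=1$.

### 2.1 Known Guarantees

Since $|\mathcal B_k|\le2^{km}k^n$, the halving algorithm makes at most $km+n\log k$ mistakes. Goldman et al. (1993) showed that this is essentially optimal, and gave an efficient learner with $M\le km+n\sqrt{(k-1)m}$. Goldman & Warmuth (1995) kept a weight for each pair of rows and obtained

$$M\le km+O\big(n\sqrt{m\log k}\big).\tag{1}$$

Herbster et al. (2016) proved $M=O(k(n+m)\log(n+m))$ using margin complexity, and Liu et al. (2020) removed the logarithm.

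In the agnostic setting, exponential weights over $\mathcal B_k$ gives $R_k=O(m\sqrt{nk}+n\sqrt{m\log k})$. Efficient methods based on matrix norms (Hazan et al., 2012; Herbster et al., 2020) give $\widetilde O(m\sqrt{nk}+n\sqrt{mk})$. The learner of Goldman and Warmuth tolerates some noise, but its guarantee does not give $o(nm)$ regret at a constant noise rate. **For $k\ge m$, none of these efficient methods has a nontrivial worst-case regret bound.**

### 2.2 Hardness Assumptions

The *advantage* of a test is the difference between its acceptance probabilities under a planted and a null distribution. A problem is *hard* if no polynomial-time randomized test has advantage bounded away from zero along an infinite sequence of admissible sizes. In the first two assumptions, $N$ and $m$ are polynomially related and $\delta>0$ is any constant.

**Assumption 1** (bipartite planted clique; Brennan & Bresler, 2020). Under the null, $X\in\{\pm1\}^{N\times m}$ is uniform. In the planted case, a uniformly random submatrix with $K$ rows and $s$ columns is set to $+1$. This problem is hard if $K\le N^{1/2-\delta}$ and $s\le m^{1/2-\delta}$.

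**Assumption 2** (planted consistent rows). Under the null, a uniform matrix in $\{\pm1\}^{N\times m}$ is drawn. In the planted case, $K$ uniformly random rows are replaced by one common uniform vector $w\in\{\pm1\}^m$. In both cases, each entry is then kept independently with probability $p$ and otherwise replaced by $0$. This problem is hard if $K\le N^{1/2-\delta}$ and $p\le m^{-1/2-\delta}$.

In the bipartite graph between rows and signed columns, the planted rows have all their neighbors in a hidden half of the vertices. Assumption 2 is therefore a partite variant of the planted dense subgraph assumptions of Applebaum et al. (2010) and Arora et al. (2010). We do not derive it from theirs, and we give separate evidence in Proposition 3.5.

**Assumption 3** (subexponential Module-LWE). Let $\lambda$ be a power of two, let $q\le\lambda^{O(1)}$ be a prime with $q\equiv1\pmod{2\lambda}$, and let $\mathcal R=\mathbb Z_q[X]/(X^\lambda+1)$. Draw a secret $s\in\mathcal R^\lambda$ uniformly. A sample is $(x,\langle x,s\rangle+e)$, where $x\in\mathcal R^\lambda$ is uniform and the coefficients of $e$ are independent rounded Gaussians with standard deviation $\lambda^2$. No algorithm with time and sample size $2^{O(\lambda\log\lambda)}$ distinguishes such samples from uniform ones with constant advantage.

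Module-LWE generalizes Ring-LWE (Lyubashevsky et al., 2010), and Langlois & Stehlé (2015) related it to worst-case lattice problems. The lattice dimension above is $\lambda^2$. The assumption thus only excludes attacks whose exponent is about the square root of the dimension.

*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $n,\ m,\ k$ | numbers of rows, columns and types |
| $D$ | size of the largest row subsets the learner examines |
| $G\in\{0,\pm1\}^{n\times m}$ | entries recorded by the learner |
| $N,\ K$ | numbers of rows and planted rows in a testing problem |

## 3 Main Results

We first state two upper bounds. Neither learner needs to know $k$.

**Theorem 3.1.** *For every integer $D\ge2$, there is a deterministic learner with running time $n^D\,\mathrm{poly}(n,m)$ such that, for every $k$, every $Y\in\mathcal B_k$ and every order,*

$$M\le km+2n\sqrt{\frac{m\ell}{D}}+4n\ell,\qquad \ell=\log(2ek).$$

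**Theorem 3.2.** *For every integer $D\ge2$, there is a randomized learner with running time $n^D\,\mathrm{poly}(n,m)$ such that, for every $k$, every $Y$ and every order,*

$$R_k\le m\sqrt{nk}+2nm^{3/4}\Big(\frac LD\Big)^{1/4}+2n\sqrt{mL},\qquad L=\ln(20n^2m).$$

The next result shows that the exponents of the middle terms cannot be lowered in polynomial time.

**Theorem 3.3.** *Fix rationals $0<\kappa<\nu$ and $\varepsilon>0$, and let $k=\lceil m^\kappa\rceil$ and $n=\lceil m^\nu\rceil$.*

*(a) If $\nu<2\kappa$ and Assumption 1 holds, no efficient learner guarantees $R_k\le nm^{3/4-\varepsilon}$ for all large $m$.*

*(b) If $\nu<3\kappa/2$ and Assumption 2 holds, no efficient learner guarantees $M\le nm^{1/2-\varepsilon}$ on $\mathcal B_k$ for all large $m$.*

*Both statements hold even if the learner knows $k$ and the order is uniformly random.*

Our last result allows an arbitrary polynomial cost for learning the types.

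**Theorem 3.4.** *Under Assumption 3, there is no constant $C$ and efficient learner that guarantees $M\le Cn\log k+(km)^C$ for all $n,m,k$, all $Y\in\mathcal B_k$ and all orders.*

Section 4 describes the learners and the main steps. Appendix A contains the full proofs.

### 3.1 Discussion

**Complexity terms.** The first term of each upper bound is the cost of learning the types, and no learner can avoid it. Drawing $k$ types uniformly forces $km/2$ expected mistakes. On a uniform matrix, the column majorities in $k$ fixed blocks of nearly equal size force regret $\Omega(m\sqrt{nk})$. The third term is the statistical cost of assigning rows to types, up to logarithms. The middle term is the cost of limited computation.

Combined with Theorem 3.3, these observations give the following optimal exponents of $m$.

| Setting | Range | Unlimited time | Polynomial time |
|---|---|---|---|
| Mistakes | $\kappa<\nu<3\kappa/2$ | $\max\{\kappa+1,\ \nu\}$ | $\max\{\kappa+1,\ \nu+\frac12\}$ |
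| Regret | $\kappa<\nu<2\kappa$ | $\max\{\frac{\nu+\kappa}2+1,\ \nu+\frac12\}$ | $\max\{\frac{\nu+\kappa}2+1,\ \nu+\frac34\}$ |

In particular, under Assumption 2, the bound (1) cannot be replaced by $km^C+nm^{1/2-\varepsilon}$ for any integer $C\ge1$. This follows by taking $\kappa>2C$ and $\nu=\kappa+C$.

**The parameter $D$.** When $\log k=o(m)$, a constant $D$ improves the second term of (1) by any desired constant factor in polynomial time. At $D\approx m/\ell$, Theorem 3.1 gives $km+O(n\ell)$, the order of the halving bound. At $D\approx m/L$, Theorem 3.2 gives the regret of exponential weights up to a logarithmic factor.

**Difference between the lower bounds.** Theorem 3.3 identifies exact exponents in a range of shapes. Theorem 3.4 only excludes a constant-factor match to the optimal cost per row, but it tolerates any polynomial additive term and rests on a cryptographic assumption. Assumption 2 is the least established of the three. The following result supports it.

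**Proposition 3.5.** *In the problem of Assumption 2, let $\rho=e^{1/2+Dp^2m}K^2/N<1$. Every polynomial $f$ of degree at most $2D$ in the entries satisfies*

$$\big(\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f\big)^2\le\frac{\rho}{1-\rho}\operatorname{Var}_{\rm null}f.$$

For $K\le N^{1/2-\delta}$, such polynomials therefore fail until each row has $pm=\Omega(\sqrt{m\ln N/D})$ visible entries. This is the scale of the middle term in Theorem 3.1. Low-degree bounds are evidence of hardness and do not imply it in general (Buhai et al., 2025).

**Comparison with previous works.** For $D=2$, our noise-free learner is a pairwise vote close to that of Goldman & Warmuth (1995). Enumerating subsets to trade time for signal strength is known from planted clique and sparse PCA (Alon et al., 1998; Ding et al., 2024). Even et al. (2024) found a related square-root barrier for low-degree methods in batch Gaussian clustering. Our upper bounds use no distributional model.

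Planted clique reductions appear in Berthet & Rigollet (2013) for sparse PCA and in Awasthi et al. (2015) for online local learning. Spreading a planted signal by a rotation follows Brennan & Bresler (2019; 2020). Klivans & Sherstov (2009) derived hardness of learning from lattice problems. The additional ingredients here are a padding step that makes a guarantee for the whole matrix apply to one hidden group, and the use of Module-LWE errors as row types.

## 4 Proof Sketch

**Part I: the learners.** Both learners keep a matrix $G$, initially zero, in which they record some of the observed entries. For a set $S$ of rows, let

$$G_{S,c}=\sum_{i\in S}G_{ic},\qquad V_{S,c}=\sum_{i\in S}G_{ic}^2.$$

Call a function $\varphi\ge0$ *admissible* if $\varphi(0,0)=1$ and, on all attainable pairs $(g,v)$,

$$\varphi(g+1,v+1)+\varphi(g-1,v+1)\le2\varphi(g,v).$$

Given admissible functions $\varphi_1,\dots,\varphi_D$, define

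$$\Phi(G)=\sum_{1\le|S|\le D}\frac{2^{-|S|}}{\binom n{|S|}}\prod_{c=1}^m\varphi_{|S|}(G_{S,c},V_{S,c}).$$

Then $\Phi(0)\le1$. At the current position, let $G^{y}$ be the result of recording the label $y$, and let $\Delta=\frac12(\Phi(G^{+1})-\Phi(G^{-1}))$. Admissibility gives

$$\Phi(G^y)\le\Phi(G)+y\Delta.\tag{2}$$

Both learners predict from $\Delta$, as is usual in potential-based methods (see Foster et al., 2018).

*Noise-free learner.* Use $\varphi_d(g,v)=2^{(v-1)_+}\mathbb 1[|g|=v]$. Predict $\operatorname{sign}\Delta$, and record the entry if the prediction was wrong.

*Agnostic learner.* Use the Gaussian mixture (Robbins, 1970)

$$\varphi_d(g,v)=\frac1{\sqrt{1+\beta_dv}}\exp\Big(\frac{\beta_dg^2}{2(1+\beta_dv)}\Big),\qquad\beta_d=\sqrt{\frac L{dm}}.$$

Compute a dyadic number $\widetilde\Delta$ with $|\widetilde\Delta-\Delta|\le1/(nm)$. Predict a random sign whose mean is $\widetilde\Delta$ clipped to $[-1,1]$. Record the label $y$ if $y\widetilde\Delta\le1$. This treatment of clipping is in the spirit of Cutkosky & Orabona (2018).

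**Part II: from small subsets to types.** The recording rules keep $\Phi$ small. A change of measure turns this into a statement about random subsets of any type.

**Lemma 4.1.** *Let $I$ be a set of $K$ rows, let $1\le d\le\min\{K,D\}$, and let $S$ be a uniform $d$-subset of $I$. Then*

$$\mathbb E_S\sum_c\ln\varphi_d(G_{S,c},V_{S,c})\le\ln\Phi(G)+d\ln(2en/K).$$

*Proof.* Keep only the $d$-subsets of $I$ in the definition of $\Phi$. Their total weight is $2^{-d}\binom Kd/\binom nd\ge(K/(2en))^d$. Take logarithms and apply Jensen's inequality. ∎

The left side measures agreement between the recorded entries of different rows. Many mistakes within one type force much agreement, and this yields Theorems 3.1 and 3.2.

**Part III: padding.** In Assumptions 1 and 2, the planted rows are a tiny part of the input, so a learner could ignore them. Call $K$ rows with the joint law of the planted rows a *group*. We append $J-1$ independent groups to the input, each with a fresh hidden column set or vector. We then shuffle all $n=N+(J-1)K$ rows uniformly.

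**Lemma 4.2.** *Let a randomized procedure, given only the shuffled matrix, assign a bounded score to every row. In the planted case, the expected total score of the planted input rows is $1/J$ times that of all $J$ groups.*

*Proof.* The $J$ groups are independent and identically distributed, are independent of the other rows, and occupy uniformly random disjoint positions. The joint law of the matrix, the scores and these positions is therefore invariant under permuting the names of the groups. ∎

A good learner must therefore predict some input row well. Under the null this is very unlikely, by the following fact.

**Lemma 4.3.** *If the labels of a row are uniform and independent of the other rows and of the order, then the indicators of the learner's mistakes in that row are independent fair bits.*

*Proof.* Each label is uniform given the past, the current position and the learner's coins. ∎

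**Part IV: errors as types.** Evaluation at the roots of $X^\lambda+1$ splits a Module-LWE sample into $\lambda$ scalar equations. Each has a coefficient vector short enough to serve as a column name. The labels are then determined by the column and the error $e$. An error has $O(\lambda\log\lambda)$ bits, whereas a uniform sample has about $\lambda\log q$ unpredictable label bits. A large polynomial $q$ gives Theorem 3.4.

## 5 Conclusion

We determined the efficient mistake and regret exponents for binary relations with many row types, conditional on two planted problems. We also showed that a lattice assumption rules out an efficient match to the halving bound. Our exact exponents cover $\nu<3\kappa/2$ without noise and $\nu<2\kappa$ with noise, and we do not determine them for taller matrices. We also do not know whether Assumption 2 can be replaced by a planted clique assumption.

## References

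Alon, N., Krivelevich, M., and Sudakov, B. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

Applebaum, B., Barak, B., and Wigderson, A. Public-key cryptography from different assumptions. In *STOC*, 2010.

Arora, S., Barak, B., Brunnermeier, M., and Ge, R. Computational complexity and information asymmetry in financial products. In *ICS*, 2010.

Awasthi, P., Charikar, M., Lai, K. A., and Risteski, A. Label optimal regret bounds for online local learning. In *COLT*, 2015.

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

Brennan, M. and Bresler, G. Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. In *COLT*, 2019.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P. K. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360, 2025.

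Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 2024.

Even, B., Giraud, C., and Verzelen, N. Computation-information gap in high-dimensional clustering. In *COLT*, 2024.

Foster, D. J., Rakhlin, A., and Sridharan, K. Online learning: Sufficient statistics and the Burkholder method. In *COLT*, 2018.

Goldman, S. A., Rivest, R. L., and Schapire, R. E. Learning binary relations and total orders. *SIAM Journal on Computing*, 22(5):1006–1034, 1993.

Goldman, S. A. and Warmuth, M. K. Learning binary relations using weighted majority voting. *Machine Learning*, 20(3):245–271, 1995.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

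Herbster, M., Pasteris, S., and Pontil, M. Mistake bounds for binary matrix completion. In *NeurIPS*, 2016.

Herbster, M., Pasteris, S., and Tse, L. Online matrix completion with side information. In *NeurIPS*, 2020.

Klivans, A. R. and Sherstov, A. A. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 2009.

Langlois, A. and Stehlé, D. Worst-case to average-case reductions for module lattices. *Designs, Codes and Cryptography*, 2015.

Liu, Y., Moridomi, K., Hatano, K., and Takimoto, E. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.

Lyubashevsky, V., Peikert, C., and Regev, O. On ideal lattices and learning with errors over rings. In *EUROCRYPT*, 2010.

Robbins, H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

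## A Proofs

### A.1 Proof of Theorem 3.1

**Part I.** We first check admissibility. If $v=0$, both successors have value $1$. If $|g|=v\ge1$, one successor has twice the current value and the other has value $0$. If $|g|<v$, both have value $0$.

The potential has at most $Dn^D$ terms with polynomially many bits each, and we may assume $D\le\max\{n,2\}$. This gives the running time. Every mistake has $y\Delta\le0$, so (2) implies $\Phi(G)\le1$ throughout.

Let $I$ be the set of rows of one type. Write $K=|I|$ and $\ell_I=\log(2en/K)$, and let $M_I=\sum_cV_{I,c}$ be the final number of mistakes in $I$. The recorded entries of $I$ agree within each column. Lemma 4.1 therefore gives

$$\mathbb E_S\sum_c(V_{S,c}-1)_+\le d\,\ell_I.\tag{3}$$

If $K\le D$, take $S=I$ to obtain $M_I\le m+K\ell_I$.

**Part II.** Suppose that $K>D$, and take $d=D$. Fix a column $c$. Call a row *marked* if its entry in $c$ is recorded, and let $x_c=(V_{I,c}-1)_+/K$.

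Draw the rows of $S$ one at a time without replacement. Then $(V_{S,c}-1)_+$ counts the marked draws that are preceded by another marked draw. Draw $t$ is marked with probability $V_{I,c}/K\ge x_c$. Given this, the probability that no earlier draw is marked is at most $(1-x_c)^{t-1}\le1/(1+(t-1)x_c)$. Hence

$$\mathbb E_S(V_{S,c}-1)_+\ge\sum_{t=2}^D\frac{(t-1)x_c^2}{1+Dx_c}\ge\frac14h(Dx_c),\qquad h(z)=\frac{z^2}{1+z}.$$

The function $h$ is convex on $[0,\infty)$. With $\bar x=\frac1m\sum_cx_c$, inequality (3) thus gives $h(D\bar x)\le4D\ell_I/m$. Since $h(z)\le B$ implies $z\le\sqrt B+B$,

$$M_I\le m+Km\bar x\le m+2K\sqrt{m\ell_I/D}+4K\ell_I.\tag{4}$$

By Part I, the final bound in (4) also holds when $K\le D$.

**Part III.** The proportions $|I|/n$ have entropy at most $\log k$, so $\sum_I|I|\ell_I\le n\ell$. By Cauchy–Schwarz, $\sum_I|I|\sqrt{\ell_I}\le n\sqrt\ell$. Summing (4) over the types proves the theorem. ∎

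### A.2 Proof of Theorem 3.2

**Part I.** We have $\varphi_d(g,v)=\mathbb E\exp(\xi g-\xi^2v/2)$ for $\xi\sim\mathcal N(0,\beta_d)$. Admissibility follows from $\cosh\xi\le e^{\xi^2/2}$. Each product in $\Phi$ is at most $e^{nm}$, so polynomial precision suffices to compute $\widetilde\Delta$.

Summing (2) over the recorded rounds gives, for the final $G$,

$$0\le\Phi(G)\le2+\sum_{\rm recorded}y\widetilde\Delta\le2+nm.\tag{5}$$

Fix $U\in\mathcal B_k$. In a given round, let $u$ be the entry of $U$ and $\mu$ the mean of the prediction. The round contributes $y(u-\mu)/2$ to the regret against $U$. If the round is not recorded, then $\mu=y$ and the contribution is at most zero. If it is recorded, then $y\mu\ge y\widetilde\Delta$. By (5), the regret against $U$ is therefore at most

$$\frac12\sum_{\rm recorded}y(u-\widetilde\Delta)\le1+\frac12\sum_I\sum_c|G_{I,c}|,\tag{6}$$

where $I$ ranges over the types of $U$.

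**Part II.** Fix a type $I$ with $K\ge2$ rows. Let $d=\min\{K,D\}$, $\beta=\beta_d$ and $z=\beta d=\sqrt{dL/m}$. For $v\le d$,

$$\ln\varphi_d(g,v)\ge\frac{\beta g^2}{2(1+z)}-\frac{\beta v}2\ge\frac{\beta(g^2-v-zd)}{2(1+z)}.$$

By (5), the right side of Lemma 4.1 is at most $dL$. Since $L/\beta=mz$, we obtain

$$\mathbb E_S\sum_c(G_{S,c}^2-V_{S,c})\le mzd+\frac{2(1+z)dL}\beta=mzd(3+2z).$$

The quantity $G_{S,c}^2-V_{S,c}$ is the sum of $G_{ic}G_{jc}$ over ordered pairs of distinct rows in $S$. Its expectation is thus $\frac{d(d-1)}{K(K-1)}(G_{I,c}^2-V_{I,c})$. Using $V_{I,c}\le K$ and $d-1\ge d/2$,

$$\sum_cG_{I,c}^2\le Km+K^2\big(6\sqrt{mL/d}+4L\big).$$

If $d=K$, then $6K^2\sqrt{mL/K}\le3Km+3K^2L$. In all cases, including the trivial case $K=1$, it follows that

$$\sum_cG_{I,c}^2\le4Km+K^2\big(6\sqrt{mL/D}+7L\big).$$

**Part III.** By Cauchy–Schwarz,

$$\sum_c|G_{I,c}|\le2m\sqrt K+\sqrt6\,Km^{3/4}(L/D)^{1/4}+K\sqrt{7mL}.$$

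Insert this into (6), and use $\sum_I\sqrt{|I|}\le\sqrt{nk}$ and $\sum_I|I|=n$. The additive $1$ is absorbed because $(2-\sqrt7/2)\sqrt{\ln20}>1$. ∎

### A.3 Proof of Theorem 3.3(a)

Suppose that such a learner exists. We may assume $\varepsilon<1/2$. Let $m$ be a large power of two, and set

$$s=\lfloor m^{1/2-\varepsilon}\rfloor,\quad K=\lceil n/k\rceil,\quad J=\lfloor n/(2K)\rfloor,\quad N=n-(J-1)K.$$

Then $J+1\le k$, $JK\ge n/3$ and $N\ge n/2$. Since $\nu<2\kappa$, these sizes are admissible in Assumption 1 for some $\delta>0$.

Pad and shuffle the input as in Section 4. Let $H\in\{\pm1\}^{m\times m}$ be a Hadamard matrix, and draw one uniform $z\in\{\pm1\}^m$. Transform each row $x$, with fresh independent standard Gaussians $\xi_b$, into the row

$$y_c=\operatorname{sign}\sum_{b=1}^mH_{cb}z_bx_b|\xi_b|.$$

Sampling with polynomially many bits changes the acceptance probabilities by $o(1)$, so we analyze exact Gaussians.

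Run the learner on the resulting matrix in uniformly random order. The *gain* $\Gamma_i$ of row $i$ is its number of correct predictions minus its number of mistakes. The test accepts if some input row has $\Gamma_i\ge0.2\sqrt{sm}$.

**Part I: null rows.** If $x$ is uniform, then $(z_bx_b|\xi_b|)_b$ is a standard Gaussian vector for each fixed $z$. The rows of $H$ are orthogonal, so $y$ is uniform and independent of $z$ and of the other rows. By Lemma 4.3, the gain is a sum of $m$ independent uniform signs. Hoeffding's inequality bounds the null acceptance probability by $Ne^{-0.02s}=o(1)$.

**Part II: a good comparator.** Consider a row of a group with hidden column set $T$, and fix a column $c$. The signs $o_b=H_{cb}z_b$ are independent and uniform. Let

$$a=\sum_{b\in T}o_b,\qquad A=\sum_{b\in T}o_b|\xi_b|,\qquad w_c=\operatorname{sign}a.$$

The vector $w$ is the same for all rows of the group. The coordinates outside $T$ contribute an independent $\mathcal N(0,m-s)$ variable to the sum defining $y_c$. Hence

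$$\mathbb E[w_cy_c]=\mathbb E\big[w_c\Psi(A/\sqrt{m-s})\big],$$

where $\Psi(u)=\mathbb E\operatorname{sign}(u+Z)$ for a standard Gaussian $Z$.

We have $|\Psi(u)-\sqrt{2/\pi}\,u|\le|u|^3$. Moreover, $A\sim\mathcal N(0,s)$ and $\mathbb E[A\mid z,T]=\sqrt{2/\pi}\,a$. Khintchine's inequality gives $\mathbb E|a|\ge\sqrt{s/2}$. Therefore

$$\mathbb E[w_cy_c]\ge\frac2\pi\sqrt{\frac s{2m}}-O\big((s/m)^{3/2}\big)\ge(0.45-o(1))\sqrt{s/m}.$$

In the planted case, let $U$ use these vectors on the $J$ groups and the all-ones vector on the other rows. Then $U\in\mathcal B_k$, and its expected total gain is at least $(0.45-o(1))JK\sqrt{sm}$.

The learner's expected total gain is smaller by at most $2nm^{3/4-\varepsilon}=o(JK\sqrt{sm})$. Its expected gain outside the groups is zero by Part I. Let $\bar\Gamma$ be its average gain on the planted input rows. Lemma 4.2 gives, for large $m$,

$$\mathbb E\bar\Gamma\ge0.4\sqrt{sm}.\tag{7}$$

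**Part III: constant advantage.** Condition on the hidden sets, on $z$ and on all rows except one planted row. Before the transformation, this row has density at most $2^s$ with respect to the uniform distribution. By Part I,

$$\Pr[\Gamma_i>2\sqrt{sm}]\le2^se^{-2s}\le e^{-s}.$$

Rejection implies $\bar\Gamma<0.2\sqrt{sm}$, and $\bar\Gamma\le m$ always holds. Thus

$$\mathbb E\bar\Gamma\le0.2\sqrt{sm}+2\sqrt{sm}\,\Pr[\text{accept}]+mKe^{-s}.$$

Together with (7), this gives $\Pr[\text{accept}]\ge0.1-o(1)$. The test runs in polynomial time, which contradicts Assumption 1. ∎

### A.4 Proof of Theorem 3.3(b)

Suppose that such a learner exists, again with $\varepsilon<1/2$. Set

$$p=m^{-1/2-\varepsilon/2},\quad K=\lceil2n/k\rceil,\quad J=\lfloor(n-k/4)/K\rfloor,\quad N=n-(J-1)K,$$

and let $r=pm$. Since $\nu<3\kappa/2$, we have $K\le k^{1/2-\delta'}$ for some $\delta'>0$ and all large $m$. It follows that $k/4\le N\le k/2$, $J\le k/2$ and $JK\ge n/2$. These sizes are admissible in Assumption 2.

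Pad and shuffle the input. Present its nonzero entries to the learner in uniformly random order, and then stop. The test accepts if the learner makes at most $r/10$ mistakes on some input row.

**Part I: the null case.** By Lemma 4.3, the number of mistakes on each input row has law $\mathrm{Bin}(m,p/2)$. A Chernoff bound and a union bound give acceptance probability at most $Ne^{-\Omega(r)}=o(1)$.

**Part II: the planted case.** Before erasure, the matrix has at most $J+N\le k$ distinct rows. The erasure pattern is independent of this matrix and invariant in law under permutations of the entries. The presented sequence is therefore a prefix of a uniformly random order, and the learner's guarantee applies.

By Lemma 4.2, the expected number of mistakes on the planted input rows is at most

$$nm^{1/2-\varepsilon}/J\le2Km^{1/2-\varepsilon}=o(Kr).$$

By Markov's inequality, with probability $1-o(1)$ one of these rows has at most $r/10$ mistakes. This contradicts Assumption 2. ∎

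### A.5 Proof of Theorem 3.4

Suppose that such a learner exists, with $C\ge1$ an integer. Let $\lambda$ be a large power of two, and let $q$ be the least prime congruent to $1$ modulo $\lambda^{100C}$. Then $q>\lambda^{100C}$, and Linnik's theorem gives $q\le\lambda^{O(C)}$. Set

$$h=100C\log\lambda-1,\qquad k=\lambda^{4\lambda},\qquad m=\lambda q^\lambda h,\qquad n=(km)^C.$$

Each of $k,m,n$ is $2^{O(\lambda\log\lambda)}$.

**Part I: the test.** Since $q\equiv1\pmod{2\lambda}$, the polynomial $X^\lambda+1$ has $\lambda$ distinct roots in $\mathbb Z_q$. Evaluation at these roots is a ring isomorphism $\mathcal R\to\mathbb Z_q^\lambda$. We denote evaluation at root $a$ by a superscript $(a)$, applied coordinatewise to vectors.

Index the columns by triples $(a,u,j)\in[\lambda]\times\mathbb Z_q^\lambda\times[h]$. Take $n$ samples $(x_i,y_i)$. For each $i$ and $a$, and for $j=1,\dots,h$ in turn, present row $i$ and column $(a,x_i^{(a)},j)$. The label is the $j$-th least significant bit of $y_i^{(a)}\in\{0,\dots,q-1\}$, written as a sign.

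The test accepts if the learner makes fewer than $n\lambda h/3$ mistakes. Its running time is $2^{O(\lambda\log\lambda)}$.

**Part II: uniform samples.** The values $y_i^{(a)}$ are uniform, mutually independent and independent of the presented positions. Given the $j-1$ lowest bits of one value, at least $\lfloor q/2^{h-1}\rfloor\ge4$ candidates remain, and their $j$-th bits alternate. Every prediction is therefore wrong with conditional probability at least $2/5$. By Azuma's inequality, the test accepts with probability $o(1)$.

**Part III: Module-LWE samples.** Except with probability $2n\lambda e^{-\lambda^2/2}=o(1)$, all error coefficients have absolute value at most $\lambda^3$. There are at most $(2\lambda^3+1)^\lambda\le k$ such errors. Define

$$Y_{i,(a,u,j)}=\text{bit $j$ of }\big(\langle u,s^{(a)}\rangle+e_i^{(a)}\bmod q\big).$$

This matrix agrees with all presented labels. For the fixed secret $s$, row $i$ depends only on $e_i$. Hence $Y\in\mathcal B_k$ on the event above.

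Conditional on that event, the expected number of mistakes is at most

$$Cn\log k+n\le5Cn\lambda\log\lambda.$$

The threshold $n\lambda h/3$ is at least $33Cn\lambda\log\lambda$. By Markov's inequality, the test accepts with probability at least $5/6-o(1)$. This contradicts Assumption 3. ∎

### A.6 Proof of Proposition 3.5

Let $X$ be the observed matrix and $I$ the planted set of rows. The likelihood ratio is

$$\mathbb E_{I,w}\prod_{i\in I}\prod_c(1+X_{ic}w_c)=\sum_{A\text{ even}}\Pr[\operatorname{rows}(A)\subseteq I]\,X^A.$$

Here a set $A$ of positions is *even* if it meets each column an even number of times, and $X^A$ is the product of its entries.

Under the null, the monomials $X^A$ are orthogonal, with squared norms $p^{|A|}$. If $|A|>2D$, then $X^A$ is orthogonal to $f$, because each monomial of $f$ omits a position of $A$. By Cauchy–Schwarz, it suffices to bound

$$Q=\sum_{A\text{ even},\ 0<|A|\le2D}p^{|A|}\Pr[\operatorname{rows}(A)\subseteq I]^2.$$

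Let $I'$ be an independent copy of $I$, and write $O=|I\cap I'|$ and $\sigma=p^2m$. An even set of size $2t$ is a union of $t$ disjoint pairs of positions, each pair within one column. At most $(mO^2/2)^t/t!$ such sets have all their rows in $I\cap I'$. Hence

$$Q\le\mathbb E\sum_{t=1}^D\frac{(\sigma O^2/2)^t}{t!}.$$

The sum vanishes if $O=0$. If $O=j\ge1$, put $b=\max\{1,\sigma j\}$. The sum is then at most $b^De^{\sigma j^2/(2b)}\le e^{j(D\sigma+1/2)}$. Finally,

$$\Pr[O=j]\le\binom Kj(K/N)^j\le(K^2/N)^j.$$

Therefore $Q\le\sum_{j\ge1}\rho^j=\rho/(1-\rho)$. ∎
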